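# Low-rank estimation under general convex constraints: Initialization at the low-degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent on the factor of a low-rank matrix is well understood once it has a good starting point, but optimal starting points have been constructed one model at a time. We give a single construction for every compact convex constraint set that is invariant under rotations of the factor. In the spiked matrix model, we attach to such a set a critical radius $t_D$. Roughly, it is the greatest length at which the set contains a nearly orthogonal system of size exponential in $D$. Polynomials of degree $D$ cannot estimate signals of this length. Our main theorem shows that, after data-independent preprocessing, $d^{O(D)}$ operations and projections suffice to estimate every admissible factor of bounded rank to accuracy $O(t_D\log d)$. Thus the low-degree prediction is attained, up to one logarithm, for every such set and every degree. The proof converts any polynomial test into a matrix that is linear in the data. We derive consequences for atomic norms, bodies of type 2, structured PCA and matrix regression.

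## 1 Introduction

Many estimation problems concern a matrix $M^*=F^*F^{*\top}$ whose factor $F^*\in\mathbb R^{d\times r}$ is known to lie in a convex set $\mathcal F$. Chen and Wainwright [8] asked for a general theory of when iterative methods on the factor succeed, and they supplied its local part. Under conditions much weaker than convexity of the loss, projected gradient descent converges geometrically from any point whose distance to $F^*$ is a suitable fraction of the smallest singular value of $F^*$.

Their theory assumes that such a point is available. In their examples it comes from a singular value decomposition, from diagonal thresholding, or from a convex program. This step contains the computational difficulty. In sparse PCA with $k$ nonzero rows, for instance, the local analysis needs about $k$ samples and the initialization needs about $k^2$. This leaves the global part of their question open. Given an arbitrary $\mathcal F$ and a time budget, how strong must the signal be for a starting point to be found, and which algorithm finds it?

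In this paper, we answer this question for all rotation-invariant convex sets, with hardness measured by low-degree polynomials. The answer is a geometric quantity $t_D$. Theorem 1 gives an algorithm with running time $d^{O(D)}$ and error $O(r^{9/4}t_D\log d)$, uniformly over $\mathcal F$. Theorem 3 shows that polynomials of degree $D$ fail at scale $t_D$. We assume no sparsity, product structure or symmetry among the $d$ coordinates.

The lower bound is a short application of a standard method, and our contribution is the algorithm. When a low-degree lower bound fails, duality provides a polynomial that is large on all signals of a given length. That polynomial says nothing evident about where the signal is. Theorem 2 replaces it by a few seminorms, each the operator norm of a linear matrix-valued map. We show that the factor can be estimated in these seminorms, and convexity then turns this into a Euclidean guarantee.

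We now relate these results to earlier work. For general constraints, Cai, Li and Ma [6] give statistical rates in terms of metric entropy. Yi and Neykov [26] analyze projected power iterations over cones. Wang, Lou and Pananjady [24] treat unions of subspaces. They prove local convergence, give an initialization, and provide matching evidence of hardness for path and tree sparsity. Algorithms attaining the whole low-degree trade-off between time and signal strength are known for particular models, notably sparse PCA [9] and tensor PCA [12, 25].

For broad classes of priors, low-degree polynomials [13, 15] have been related to the distribution of overlaps by Bandeira et al. [1] in testing, and by Tsirkas, Wang and Zadik [22] in estimation. The positive result of [22] gives, under regularity assumptions on the prior, a correlation comparable to a quantile of the overlap. We know of no earlier algorithm that achieves small worst-case error at the low-degree threshold over general convex sets.

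Several of our tools are borrowed. Spectral methods on tensor powers that are linear in the data appear in [12, 25]. Row and column norms come from operator space theory [17], and compressed creation operators from the theory of subproduct systems [20]. Our pivoting rule adapts the maximal-volume principle [11], and the final convex step follows the logic of optimal recovery [10]. Nearly orthogonal systems have long served as a measure of hardness in statistical query learning [4].

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$, and $\otimes$ is the Kronecker product. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $d\ge2$ and $r\le d$, and we set
$$h=\lceil\log_2d\rceil,\qquad m=2h+1\le 2d .$$

## 2 Background

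### 2.1 The model and its constraints

Let $\mathcal F\subset\mathbb R^{d\times r}$ be compact, convex and different from $\{0\}$. We assume that $\mathcal FO=\mathcal F$ for every orthogonal $r\times r$ matrix $O$. This is a global form of the faithfulness condition of [8]: the constraint does not depend on which factorization of $M^*$ is chosen. For $r=1$, it says that $\mathcal F=-\mathcal F$.

We observe
$$Y=F^*F^{*\top}+\sigma W,\qquad F^*\in\mathcal F, \tag{1}$$
where $\sigma>0$ is known, $W=(G+G^\top)/2$, and $G$ has independent standard Gaussian entries. The error is measured by $\operatorname{dist}(F,F^*)=\min_O\|F-F^*O\|_F$.

The relevant geometry is that of the set
$$K=\{Fe_1:F\in\mathcal F\}\subset\mathbb R^d .$$
It is compact, convex and symmetric, and it contains every column of every member of $\mathcal F$. Conversely, $\theta\in K$ implies $\theta e_1^\top\in\mathcal F$, as one sees by averaging $F$ and $F\operatorname{diag}(1,-1,\dots,-1)$. We write $K_t=\{\theta\in K:\|\theta\|=t\}$.

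As in [8], the Euclidean projection $\Pi_{\mathcal F}$ is available, and we count it as one operation. We use real arithmetic, with exact eigendecompositions at polynomial cost. Running times suppress a factor $\log(2+\bar R^2/\sigma)$, where $\bar R$ is a known bound on $\|F\|_F$ over $\mathcal F$.

### 2.2 Illustrative examples

The incoherence constraint of [8] bounds the norm of each row, and its set $K$ is a cube. Their row-sparsity constraint gives the intersection of an $\ell_1$ ball and an $\ell_2$ ball. If $r=1$, $d=p^2$ and $K$ is a nuclear norm ball of $p\times p$ matrices, then model (1) contains a fourth-order tensor PCA problem. These examples are usually handled by three different methods: ordinary PCA, thresholding or partial enumeration, and Kikuchi matrices.

## 3 Main results

### 3.1 The critical radius

For a probability measure $\mu$ and independent draws $\theta,\theta'\sim\mu$, let
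$$\Phi_D(\mu)=\sum_{j=1}^D\frac{\mathbb E\langle\theta,\theta'\rangle^{2j}}{j!\,\sigma^{2j}} .$$

**Definition 1 (Critical radius).** For $D\in\{1,2,\dots,\infty\}$, let $t_D$ be the largest $t$ such that some probability measure $\mu$ on $K_t$ has $\Phi_D(\mu)\le1$.

The maximum exists by compactness, and $t_1\ge t_2\ge\dots\ge t_\infty>0$. The algorithm uses the following dual object.

**Definition 2 (Witness).** A *witness of degree $D<\infty$* for a set $T\subset\mathbb R^d$ consists of positive semidefinite matrices $A_j$ on $(\mathbb R^d)^{\otimes j}$, for $1\le j\le D$, such that
$$\sum_{j}j!\,\sigma^{2j}\|A_j\|_F^2\le1\qquad\text{and}\qquad\sum_j\langle\theta^{\otimes j},A_j\theta^{\otimes j}\rangle\ge1\quad\text{for all }\theta\in T .$$

Let $t^\perp(N)$ be the largest $t$ for which there are $\theta_1,\dots,\theta_N\in K_t$ with $|\langle\theta_i,\theta_k\rangle|\le\sigma$ whenever $i\ne k$.

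**Proposition 1.** *Let $D<\infty$.*

*(a) If $t>t_D$, then $K_t$ has a witness of degree $D$. If $t<t_D$, it has none.*

*(b) We have $\ \tfrac12\,t^\perp\big((2d)^D\big)\le t_D\le2D^{1/4}\,t^\perp(4^D)$.*

See Section 5.1 for the proof.

### 3.2 A general initialization

Our main result turns any witness into an estimator.

**Theorem 1.** *Let a witness of degree $D$ for $K_t$ be given; one always exists for $t=2t_D$. There is a randomized algorithm with running time $d^{O(D)}$ that outputs $F^0\in\mathcal F$ such that, for every $F^*\in\mathcal F$,*
$$\operatorname{dist}(F^0,F^*)\le C\,r^{9/4}\,t\log d$$
*with probability at least $1-d^{-3}$.*

See Section 5.3 for the proof. The bound does not involve the condition number of $F^*$, and $F^*$ need not have full rank.

The witness depends only on $(K,\sigma,D,t)$. Like the coefficients of a low-degree estimator, it is fixed before the data are seen. We do not claim that it can be found efficiently for every $K$. In Section 4.1 it is explicit.

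The theorem rests on a geometric statement that needs no convexity. A *pencil* is a linear matrix-valued map $L(x)=\sum_{i=1}^dx_iL_i$, where the $L_i$ may be rectangular. Define
$$\operatorname{row}(L)=\Big\|\sum_iL_iL_i^\top\Big\|,\qquad\operatorname{col}(L)=\Big\|\sum_iL_i^\top L_i\Big\| .$$

**Theorem 2.** *From a witness of degree $D$ for any set $T\subset\mathbb R^d$, one can compute in time $d^{O(D)}$ pencils $L^{b,J}$ with the following properties. They are indexed by the integers $|b|\le h$ and the powers of two $1\le J\le D$. The pencil $L^{b,J}$ has at most $d^{10J}$ rows and columns, and*
$$\operatorname{row}(L^{b,J})\le\frac{2^{-b/2}}{\sqrt J},\qquad\operatorname{col}(L^{b,J})\le\frac{2^{b/2}}{\sqrt J}. \tag{2}$$
*Moreover,*
$$\max_{b,J}\|L^{b,J}(\theta)\|^2\ge\kappa^2:=\frac{\sigma}{6m^{3/2}}\qquad\text{for all }\theta\in T. \tag{3}$$

See Section 5.2 for the proof. To explain its use, associate with a pencil the linear map and the seminorm
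$$H_L(Z)=\sum_{i,k}Z_{ik}\,L_i\otimes L_k^\top,\qquad\|Z\|_L=\|H_L(Z)\| .$$
A signal has $\|\theta\theta^\top\|_L=\|L(\theta)\|^2$, which (3) bounds from below. The noise $H_L(G)$ has matrix variance $\operatorname{row}(L)\operatorname{col}(L)\le1/J$. The factor $1/J$ offsets the growth of the dimension with $J$, and for this reason Theorem 1 loses no power of $D$.

### 3.3 A matching low-degree lower bound

Write $\mathbb E_\theta$ for expectation in model (1) when $F^*=\theta e_1^\top$.

**Theorem 3.** *Let $\mu$ attain the maximum in Definition 1.*

*(a) For every $\epsilon\in(0,1]$ and every real polynomial $f$ of degree at most $D$,*
$$\big|\mathbb E_{\theta\sim\mu}\mathbb E_{\epsilon\theta}f(Y)-\mathbb E_0f(Y)\big|\le\epsilon^2\sqrt{\operatorname{Var}_0f(Y)} .$$

*(b) For every matrix-valued polynomial $f$ of degree at most $D$,*
$$\sup_{F^*\in\mathcal F,\ \|F^*\|_F\le t_D}\mathbb E\|f(Y)-F^*F^{*\top}\|_F^2\ge t_D^4/6 .$$
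*For $D=\infty$, part (b) holds for all estimators.*

See Section 5.4 for the proof. On the set in part (b), the zero estimator has risk at most $t_D^4$, so polynomials improve on it by at most a constant factor. In contrast, for bounded $r$, Theorem 1 gives vanishing relative error as soon as $\|F^*\|_F\gg t_D\log d$.

For finite $D$, Theorem 3 concerns polynomials only. Such bounds are a standard form of evidence for computational hardness, but they do not imply it in general [5].

### 3.4 Linear convergence from this initialization

The estimate can be refined by projected gradient descent on $\frac14\|FF^\top-Y\|_F^2$:
$$F^{\ell+1}=\Pi_{\mathcal F}\big(F^\ell-\alpha(F^\ell F^{\ell\top}-Y)F^\ell\big).$$
Let $s_1\ge\dots\ge s_r>0$ be the singular values of $F^*$. Let $\mathcal D_\varepsilon=\{\Delta\in\mathcal F-F^*:\|\Delta\|_F\le\varepsilon\}$, and let $w(\varepsilon)=\mathbb E\sup_{\Delta\in\mathcal D_\varepsilon}\langle g,\Delta\rangle$, where $g$ is a standard Gaussian $d\times r$ matrix.

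**Proposition 2.** *Suppose that $0<\alpha\le1/(4s_1^2)$, and that $0<\varepsilon\le s_r/4$ satisfies*
$$48\,\sigma s_1\big(w(\varepsilon)+\varepsilon\sqrt{\log d}\big)\le s_r^2\varepsilon^2 .$$
*With probability at least $1-d^{-3}$, simultaneously for all $F^0\in\mathcal F$ with $\operatorname{dist}(F^0,F^*)\le s_r/4$ and all $\ell$,*
$$\operatorname{dist}(F^\ell,F^*)\le\max\big\{\varepsilon,\ (1-\alpha s_r^2/12)^\ell\operatorname{dist}(F^0,F^*)\big\}.$$

The proof, in Section 5.5, follows the local analyses in [8, 16, 23]. Theorem 1 supplies the required starting point whenever $s_r\ge Cr^{9/4}t_D\log d$.

## 4 Concrete results for specific models

The proofs for this section are in Section 6.

### 4.1 Atomic norms

Let $\mathcal A$ be a compact set of unit vectors. Take $r=1$ and $K=R\operatorname{conv}(\pm\mathcal A)$. Define
$$N_D=\dim\operatorname{span}\{a^{\otimes D}:a\in\mathcal A\},\qquad\Lambda_D=(D!\,N_D)^{1/(2D)} .$$
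The same spans are used in [14] for noiseless problems on varieties.

**Corollary 1.** *For $t^4=R^2\sigma\Lambda_D$, a multiple of the orthogonal projection onto this span is a witness for $K_t$. In particular, suppose that $F^*\in K$ has $\|F^*\|^2=\lambda$, and write $R^2=q\lambda$. Then the algorithm of Theorem 1 has relative error at most $1/4$, with probability at least $1-d^{-3}$, whenever*
$$\lambda\ge C\sigma q\Lambda_D\log^4d .$$

A dimension count therefore suffices to produce an algorithm. Here are three instances.

*Tensor PCA.* Let $\mathcal A$ consist of the unit-norm rank-one $p\times p$ matrices, and let $D\le p$. Then $N_D\le\binom{p+D-1}{D}^2$, so $\Lambda_D\le2p\sqrt{e/D}$. Up to logarithms, the threshold for $q=1$ is $\sigma p/\sqrt D$, which is the Kikuchi trade-off [25].

*Sparse PCA.* Let $\mathcal A$ consist of the $\ell$-sparse unit vectors, and let $D=\lceil\ell\log d\rceil$. Then $D!\,N_D\le d^\ell(\ell+D)^D$, so $\Lambda_D\lesssim\sqrt D$. A $k$-sparse signal with $k\ge\ell$ allows $q=\lceil k/\ell\rceil$. Up to logarithms, the threshold is $\sigma k/\sqrt D$, which is the trade-off of [9].

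*Algebraic constraints.* Let $\mathcal A$ lie on a projective variety of pure dimension $p$ and degree $\delta$. Chardin's bound [7] gives $N_D\le\delta\binom{D+p}{p}$. Hence $\Lambda_D\lesssim\sqrt{p+D}$ as soon as $D\ge\log\delta$.

### 4.2 Bodies of type 2

Let $\|\cdot\|_K$ be the norm on $\operatorname{span}K$ with unit ball $K$. Its type 2 constant $T_2\ge1$ is the least number such that $\mathbb E\|\sum_ig_ix_i\|_K^2\le T_2^2\sum_i\|x_i\|_K^2$ for all finite families $(x_i)$, where the $g_i$ are independent standard Gaussians.

**Corollary 2.** *We have $t_1\le2T_2\,t_\infty$. Hence the polynomial-time case $D=1$ of Theorem 1 has error at most $Cr^{9/4}T_2\,t_\infty\log d$.*

Since $t_\infty$ limits all estimators, the type 2 constant controls the gap between the statistical and computational thresholds. For bounded rank, the gap is at most polylogarithmic for every linear image of an $\ell_p$ ball in $\mathbb R^d$ with $p\ge2$. Type 2 plays a related role in worst-case quadratic optimization [3].

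### 4.3 Structured PCA and matrix regression

We next consider two observation models from [8]. In both, the sample size $n$ is even.

**Corollary 3.** *Suppose that $\|F\|\le1$ on $\mathcal F$, and that we observe $n$ independent samples from $N(0,I+F^*F^{*\top})$. Define $t_D$ with $\sigma=n^{-1/2}$. Then the conclusion of Theorem 1 holds with the error bound $Cr^{9/4}D^{1/4}\,t_D\log^2(nd)$. If $D\le n/2$, then Theorem 3 holds for polynomials of degree at most $2D$ in the samples.*

**Corollary 4.** *Suppose that we observe $(W_i,y_i)$ for $i\le n$, where $y_i=\langle W_i,M^*\rangle+\epsilon_i$. Here the $W_i$ are independent copies of $W$, and the $\epsilon_i$ are independent $N(0,\varsigma^2)$ variables. Let $n\ge\log d$, and let $\varrho^2\ge\|M^*\|_F^2+\varsigma^2$ be known. Then the conclusion of Theorem 1 holds with $\sigma=\varrho/\sqrt n$.*

## 5 Proofs of general theorems

### 5.1 Proof of Proposition 1

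**Part (a).** Let $\rho_j(\mu)=\mathbb E\,\theta^{\otimes j}(\theta^{\otimes j})^\top$, so that $\Phi_D(\mu)=\sum_j\|\rho_j(\mu)\|_F^2/(j!\sigma^{2j})$.

Suppose that $t>t_D$. If $K_t$ is empty, take $A_j=0$. Otherwise, let $\mu$ minimize $\Phi_D$ over measures on $K_t$, and let $\Phi>1$ be the minimum. Differentiating along $(1-\epsilon)\mu+\epsilon\delta_\theta$ at $\epsilon=0$ gives
$$\sum_j\frac{\langle\theta^{\otimes j},\rho_j(\mu)\theta^{\otimes j}\rangle}{j!\,\sigma^{2j}}\ge\Phi\qquad\text{for all }\theta\in K_t .$$
Thus $A_j=\rho_j(\mu)/(j!\sigma^{2j}\Phi)$ is a witness.

Conversely, a witness gives $1\le\sum_j\langle\rho_j(\mu),A_j\rangle\le\Phi_D(\mu)^{1/2}$ for every $\mu$ on $K_t$. If $t<t_D$, shrinking the extremal measure of Definition 1 contradicts this.

**Part (b).** Take a nearly orthogonal system of $N=(2d)^D$ vectors of length $t$. Its Gram matrix has rank at most $d$, so
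$$N^2t^4/d\le\sum_{i,k}\langle\theta_i,\theta_k\rangle^2\le Nt^4+N^2\sigma^2 .$$
Hence $t^4\le2d\sigma^2$. The uniform measure on the system therefore has $\mathbb E\langle\theta,\theta'\rangle^{2j}\le\sigma^{2j}+t^{4j}/N\le2\sigma^{2j}$ for $j\le D$. Halving the vectors makes $\Phi_D\le1$, which proves the first inequality.

For the second, Markov's inequality shows that the extremal measure has $\mathbb P(|\langle\theta,\theta'\rangle|>4\sqrt D\sigma)\le16^{-D}$. With positive probability, no pair among $4^D$ independent draws exceeds this level. Divide these draws by $2D^{1/4}$. ∎

### 5.2 Proof of Theorem 2

Say that a pencil has *level* $b$ if $\operatorname{row}(L)\le2^{-b/2}$ and $\operatorname{col}(L)\le2^{b/2}$. Set $\gamma=(3m^3)^{1/4}$. The following lemma is the central step.

**Lemma 1.** *Let $P$ be an orthogonal projection on $(\mathbb R^d)^{\otimes j}$, with $j\ge1$. One can construct a list $\mathcal L(P)$ of at most $(2m)^{j-1}$ pencils, each with at most $d^j$ rows and columns and with some integer level $|b|\le h$, such that*
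$$\|Px^{\otimes j}\|\le(2\operatorname{rank}P)^{1/4}\,\gamma^{j-1}\max_{L\in\mathcal L(P)}\|L(x)\|^j\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Let $k=\operatorname{rank}P$. If $k=0$, use the zero pencil. If $j=1$, take $b=\lceil\log_2k\rceil$ and the column-valued pencil $L(x)=2^{-b/4}Px$. It has level $b$, and $\|Px\|\le(2k)^{1/4}\|L(x)\|$.

For $j\ge2$, we use induction. Let $\mathsf C(x)$ be the map $\psi\mapsto x\otimes\psi$ from $(\mathbb R^d)^{\otimes(j-1)}$ to $(\mathbb R^d)^{\otimes j}$. Put $\mathsf C_i=\mathsf C(e_i)$, and form the partial trace
$$\Theta=\sum_{i=1}^d\mathsf C_i^\top P\,\mathsf C_i .$$
It satisfies $0\preceq\Theta\preceq dI$, $\operatorname{tr}\Theta=k$ and $\operatorname{rank}\Theta\le dk$.

For $-h<b\le h$, let $Q_b$ be the spectral projection of $\Theta$ for the interval $(2^{b-1},2^b]$. Let $Q_{-h}$ be the one for $(0,2^{-h}]$. Then
$$\sum_b2^b\operatorname{rank}Q_b\le2^{-h}dk+2\operatorname{tr}\Theta\le3k. \tag{4}$$
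Define $L^b(x)=2^{-b/4}P\,\mathsf C(x)Q_b$. This pencil has level $b$, because
$$\sum_iL^b_i(L^b_i)^\top=2^{-b/2}P(I\otimes Q_b)P,\qquad\sum_i(L^b_i)^\top L^b_i=2^{-b/2}Q_b\Theta Q_b .$$

Let $\mathcal L(P)$ consist of these $m$ pencils together with the lists $\mathcal L(Q_b)$. Its length is at most $m+m(2m)^{j-2}\le(2m)^{j-1}$. Each $P\mathsf C_i$ vanishes on $\ker\Theta$, and so
$$Px^{\otimes j}=\sum_b2^{b/4}L^b(x)\,Q_bx^{\otimes(j-1)} .$$
Put $\nu=\max_{L\in\mathcal L(P)}\|L(x)\|$. The induction hypothesis, Hölder's inequality and (4) give
$$\|Px^{\otimes j}\|\le2^{1/4}\gamma^{j-2}\nu^j\sum_b(2^b\operatorname{rank}Q_b)^{1/4}\le2^{1/4}\gamma^{j-2}\nu^jm^{3/4}(3k)^{1/4}.$$
The right side equals $(2k)^{1/4}\gamma^{j-1}\nu^j$. ∎

**From projections to the witness.** Fix $j$, and let $\lambda_1\ge\dots\ge\lambda_{d^j}\ge\lambda_{d^j+1}:=0$ be the eigenvalues of $A_j$. Write $A_j=\sum_k(\lambda_k-\lambda_{k+1})P_k$, where $P_k$ projects onto the first $k$ eigenvectors. Let $\mathcal L_j$ be the union of the lists $\mathcal L(P_k)$, and let $\nu_j(x)=\max_{L\in\mathcal L_j}\|L(x)\|$. There are at most $d^j(2m)^{j-1}\le d^{4j}$ pencils in $\mathcal L_j$.

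Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_k(\lambda_k-\lambda_{k+1})\sqrt k\le\sum_k\frac{\lambda_k}{\sqrt k}\le\|A_j\|_F\sqrt{1+j\log d}\le\|A_j\|_F\sqrt{jm}.$$
Using Lemma 1, and then the bounds $\sqrt m\le\gamma^2$ and $2j\le2^j$, we obtain
$$\langle x^{\otimes j},A_jx^{\otimes j}\rangle\le\|A_j\|_F\sqrt{2jm}\,\gamma^{2j-2}\nu_j(x)^{2j}\le\|A_j\|_F\big(\sqrt{6m^3}\,\nu_j(x)^2\big)^j. \tag{5}$$

**Grouping the pencils.** Let $L^{b,J}$ be $J^{-1/4}$ times the block-diagonal sum of all pencils that were assigned level $b$ in the lists $\mathcal L_j$ with $J\le j<2J$. An empty sum is the zero pencil. Then (2) holds, and the size is at most $\sum_{j<2J}d^{5j}\le d^{10J}$.

Let $\nu(x)=\max_{b,J}\|L^{b,J}(x)\|$, so that $\nu_j\le j^{1/4}\nu$. For $\theta\in T$, combine Definition 2, inequality (5), Cauchy–Schwarz and $j^j\le e^jj!$ to get
$$1\le\sum_{j=1}^D\frac{(6m^3\nu_j(\theta)^4)^j}{j!\,\sigma^{2j}}\le\sum_{j=1}^D\Big(\frac{6e\,m^3\nu(\theta)^4}{\sigma^2}\Big)^j .$$
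The ratio of this geometric series must be at least $1/2$. Since $12e<36$, the bound (3) follows. ∎

### 5.3 Proof of Theorem 1

We first estimate the factor in the seminorm of a single pencil. We then align the estimates from different pencils, and finally control the noise.

#### 5.3.1 Estimation in one seminorm

Fix a pencil $L$, and let
$$\mathcal X_L=\{x:|\langle x,z\rangle|\le\|L(z)\|\text{ for all }z\}.$$
This set has support function $z\mapsto\|L(z)\|$. It is therefore the convex hull of the vectors $(u^\top L_iv)_{i\le d}$ over unit vectors $u,v$. For $x,y\in\mathcal X_L$, we have
$$|x^\top Zy|\le\|Z\|_L,\qquad\|x\|^2\le\min\{\operatorname{row}(L),\operatorname{col}(L)\}. \tag{6}$$
Indeed, if $x$ and $y$ come from $(u,v)$ and $(u',v')$, then $x^\top Zy=(u\otimes v')^\top H_L(Z)(v\otimes u')$. Also, $\sum_i(u^\top L_iv)^2$ is at most both $\sum_i\|L_i^\top u\|^2$ and $\sum_i\|L_iv\|^2$. Both bounds pass to convex combinations.

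For matrices of nearly low rank, the first bound has a constructive converse.

**Lemma 2.** *Suppose that $Z$ is symmetric and $Z=Z_0+E$, where $\operatorname{rank}Z_0\le k$, $k\ge1$ and $\|E\|_L\le\eta$. From $Z$ and $L$, one can compute $x\in\mathcal X_L$ with $|x^\top Zx|\ge\|Z\|_L/(2k)-\eta$.*

*Proof.* Let $\xi,\zeta$ be top left and right singular vectors of $H_L(Z)$. Define linear maps
$$\Psi_1z=(L(z)^\top\otimes I)\xi,\qquad\Psi_2z=(I\otimes L(z)^\top)\zeta .$$
They take values in the same space, and $\xi^\top H_L(Z')\zeta=\operatorname{tr}(\Psi_1Z'\Psi_2^\top)$ for every $Z'$. Since $\|\Psi_iz\|\le\|L(z)\|$, each $\Psi_i^\top$ maps the unit ball into $\mathcal X_L$. By (6), it follows that $\|\Psi_1E\Psi_2^\top\|\le\eta$. Therefore
$$\|Z\|_L-\eta\le\operatorname{tr}(\Psi_1Z_0\Psi_2^\top)\le k\big(\|\Psi_1Z\Psi_2^\top\|+\eta\big).$$
A top singular pair of $\Psi_1Z\Psi_2^\top$ thus yields $y,y'\in\mathcal X_L$ with $y^\top Zy'\ge\|Z\|_L/k-2\eta$. By polarization, one of the vectors $(y\pm y')/2$ has the required property. ∎

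The next lemma reduces the unknown factor to the $r^2$ numbers $X^\top F^*$.

**Lemma 3.** *Let $Y=F^*F^{*\top}+E$ be symmetric, with $\|E\|_L\le\eta$. From $Y$, $L$, $r$ and $\eta>0$, one can compute $X,U\in\mathbb R^{d\times r}$ such that the columns of $X$ lie in $\mathcal X_L$ and, for all $v\in\mathbb R^r$,*
$$\|L(Uv)\|\le8r\|v\|,\qquad\big\|L\big((F^*-UX^\top F^*)v\big)\big\|\le11r^{3/2}\sqrt\eta\,\|v\| .$$
*The computation uses Lemma 2 at most $r\log_2(1+\|Y\|_L/\eta)$ times.*

*Proof.* Set $\tau=4r\eta$. For a matrix $X$ with at most $r+1$ columns, all in $\mathcal X_L$, the bound (6) gives $\|X^\top EX\|\le\tau/2$. Hence $S(X)=\tau I+X^\top YX$ is positive definite.

Start from $X=0\in\mathbb R^{d\times r}$. At each step, form
$$U=YX\,S(X)^{-1},\qquad N=Y-UX^\top Y,$$
and stop if $\|N\|_L\le100r^3\eta$.

Otherwise, note that $N$ is symmetric and $N-E$ has rank at most $2r$. Lemma 2 gives $x\in\mathcal X_L$ with $|x^\top Nx|\ge24r^2\eta=6r\tau$. Let $S_+=S([X,x])$. The Schur complement formula gives
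$$\det S_+=(\tau+x^\top Nx)\det S(X).$$
Both determinants are positive, so $x^\top Nx\ge6r\tau$.

The matrix $[X,x]^\top F^*F^{*\top}[X,x]$ is singular, and hence $\lambda_{\min}(S_+)\le3\tau/2$. Some diagonal entry $(S_+^{-1})_{ii}$ is therefore at least $2/(3(r+1)\tau)\ge1/(3r\tau)$. Delete column $i$ of $[X,x]$ to obtain the new $X$. The new determinant is $(S_+^{-1})_{ii}\det S_+$, which is at least twice the old one. The determinant starts at $\tau^r$, and by Hadamard's inequality it never exceeds $(\tau+\|Y\|_L)^r$. This bounds the number of steps.

At termination, put $V=I-UX^\top$. We have $VY=N$ and $NX=\tau U$, so that $VYV^\top=N-\tau UU^\top$. For $x\in\mathcal X_L$, the vector $V^\top x=x-XU^\top x$ lies in $(1+\|U^\top x\|_1)\mathcal X_L$. By (6),
$$\|F^{*\top}V^\top x\|^2+\tau\|U^\top x\|^2=x^\top Nx-x^\top VEV^\top x\le100r^3\eta+2\eta+2r\eta\|U^\top x\|^2 .$$
It follows that $\|F^{*\top}V^\top x\|^2+2r\eta\|U^\top x\|^2\le102r^3\eta$. Maximizing over $x\in\mathcal X_L$ gives both claims. ∎

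#### 5.3.2 The algorithm and a deterministic bound

Let $L^c$, for $c=(b,J)$, be the pencils of Theorem 2 for $T=K_t$. The algorithm takes two symmetric matrices $Y_1,Y_2$ and a tolerance $\eta\ge\sigma$. Put $\delta=25r^{7/4}\sqrt\eta$.

1. For each $c$, apply Lemma 3 to $Y_1$ and $L^c$, obtaining $X_c$ and $U_c$. Let $X$ be the horizontal concatenation of the $X_c$.
2. By an eigendecomposition, find the matrix $\widehat B$ with $r$ columns that minimizes $\|\widehat B\widehat B^\top-X^\top Y_2X\|_F$. Split it into $r\times r$ blocks $\widehat B_c$.
3. Output any $F^0\in\mathcal F$ with $\varphi(F^0)\le2\delta$, where
$$\varphi(F)=\max_{c,\ a\le r}\big\|L^c\big((F-U_c\widehat B_c)e_a\big)\big\| .$$

Step 2 is needed because each pencil determines the factor only up to its own rotation. By (2) and (6), the matrix $X$ always satisfies
$$\|X\|_F^2\le r\sum_{b,J}2^{-|b|/2}J^{-1/2}\le20r. \tag{7}$$

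**Lemma 4.** *Suppose that*
$$\max_c\|Y_1-M^*\|_{L^c}\le\eta\qquad\text{and}\qquad\|X^\top(Y_2-M^*)X\|_F\le r\eta. \tag{8}$$
*Then the algorithm runs in time $d^{O(D)}$, and $\operatorname{dist}(F^0,F^*)\lesssim r^{9/4}\,t\,(m^{3/2}\eta/\sigma)^{1/2}$.*

*Proof.* Put $B=X^\top F^*$, $P=BB^\top$ and $Q=\widehat B\widehat B^\top$. The optimality of $\widehat B$ gives $\|P-Q\|_F\le2r\eta$. Also,
$$\|B^\top\widehat B\|_{\rm nuc}=\|P^{1/2}Q^{1/2}\|_{\rm nuc}\ge\operatorname{tr}(P^{1/2}Q^{1/2}).$$
Consequently,
$$\min_O\|\widehat B-BO\|_F^2\le\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_{\rm nuc}\le3r^{3/2}\eta .$$
The middle step is the Powers–Størmer inequality [18], and the last uses $\operatorname{rank}(P-Q)\le2r$. For the minimizing $O$ and every $c$,
$$F^*O-U_c\widehat B_c=(F^*-U_cX_c^\top F^*)O+U_c(X_c^\top F^*O-\widehat B_c).$$
Lemma 3 now gives $\varphi(F^*O)\le(11r^{3/2}+8\sqrt3\,r^{7/4})\sqrt\eta\le\delta$. Thus Step 3 is feasible.

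For each $a$, the vector $z=(F^0-F^*O)e_a/2$ lies in $K$, by convexity and symmetry. It satisfies $\max_c\|L^c(z)\|\le3\delta/2$. If $\|z\|>t$, then $tz/\|z\|\in K_t$, and (3) gives $\|z\|\le3t\delta/(2\kappa)$. Summing over the columns, we find that
$$\operatorname{dist}(F^0,F^*)\le\sqrt r\,t\max\{2,3\delta/\kappa\},$$
which is the stated bound.

For the running time, note that $\|L^c(z)\|\le\|z\|$ by (2) and (6). Hence $\|Y_1\|_{L^c}\le\bar R^2+\eta$, which bounds the cost of Step 1, and $\varphi$ is $1$-Lipschitz. For Step 3, minimize the convex function $\varphi(F)+\|F-\Pi_{\mathcal F}F\|_F$ over the ball of radius $\bar R$, to accuracy $\delta$, by the ellipsoid method. The projection of the result onto $\mathcal F$ has $\varphi\le2\delta$. ∎

If a step fails or exceeds these time bounds, the algorithm outputs $0$.

#### 5.3.3 Controlling the noise

We use the following bound [21]. If the $B_k$ are fixed $n_1\times n_2$ matrices, the $g_k$ are independent standard Gaussians, and $v=\max\{\|\sum_kB_kB_k^\top\|,\|\sum_kB_k^\top B_k\|\}$, then
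$$\mathbb P\Big(\Big\|\sum_kg_kB_k\Big\|\ge u\Big)\le(n_1+n_2)\,e^{-u^2/(2v)}. \tag{9}$$

Draw an independent copy $\widetilde W$ of $W$, and set $Y_1=Y+\sigma\widetilde W$ and $Y_2=Y-\sigma\widetilde W$. These are independent observations from model (1) with noise level $\sqrt2\sigma$.

Exchanging the two tensor factors shows that $\|Z^\top\|_L=\|Z\|_L$, so $\|W\|_L\le\|G\|_L$. The series $H_L(G)$ has $v=\operatorname{row}(L)\operatorname{col}(L)$. By (2) and (9),
$$\mathbb P\big(\max_c\|W\|_{L^c}\ge u\big)\le m\sum_{J\ge1}2d^{20J}e^{-Ju^2/2}.$$
This is at most $d^{-4}$ for $u=C\sqrt{\log d}$.

Next, condition on $Y_1$, which fixes $X$. The function $G\mapsto\|X^\top GX\|_F$ has mean square $\|X\|_F^4$ and Lipschitz constant $\|X\|^2$. By (7) and Gaussian concentration, it is at most $Cr\sqrt{\log d}$ with probability at least $1-d^{-4}$.

Thus (8) holds with $\eta=C\sigma\sqrt{\log d}$, with probability at least $1-d^{-3}$. Since $m\lesssim\log d$, Lemma 4 proves the theorem. ∎

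### 5.4 Proof of Theorem 3

Let $\ell_\theta$ be the polynomial of degree at most $D$ such that $\mathbb E_\theta f=\mathbb E_0[f\ell_\theta]$ for all polynomials $f$ of degree at most $D$. For $D=\infty$, let $\ell_\theta$ be the likelihood ratio. The matrix $W$ is a standard Gaussian vector in the space of symmetric matrices, so the usual Hermite expansion [15] gives
$$\mathbb E_0[\ell_\theta\ell_{\theta'}]=\sum_{j=0}^D\frac{\langle\theta,\theta'\rangle^{2j}}{j!\,\sigma^{2j}}. \tag{10}$$
Hence $\mathbb E_0(\mathbb E_\mu\ell_{\epsilon\theta}-1)^2\le\epsilon^4\Phi_D(\mu)\le\epsilon^4$. Part (a) follows by Cauchy–Schwarz.

For part (b), write $t=t_D$, and let $\varepsilon^2$ be the supremum, which we may assume is finite. Taking $F^*=0$ shows that $\mathbb E_0\|f\|_F^2\le\varepsilon^2$. By (10), the function $g=\mathbb E_\mu[\theta\theta^\top\ell_\theta]$ satisfies $\mathbb E_0\|g\|_F^2\le t^4(1+\Phi_D(\mu))\le2t^4$. Therefore
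$$t^4-\varepsilon t^2\le\mathbb E_\mu\mathbb E_\theta\langle f,\theta\theta^\top\rangle=\mathbb E_0\langle f,g\rangle\le\sqrt2\,\varepsilon t^2 .$$
It follows that $\varepsilon^2\ge t^4/(1+\sqrt2)^2\ge t^4/6$. ∎

### 5.5 Proof of Proposition 2

**The noise term.** Let
$$\Xi=\sup\{\langle W,A(F^*+B)^\top\rangle:A\in\mathcal D_\varepsilon,\ B\in\mathcal D_{s_r/4}\}.$$
The increments of this process have standard deviation at most $\frac54s_1\|A-A'\|_F+\varepsilon\|B-B'\|_F$. By convexity, $w(\varepsilon)/\varepsilon$ is nonincreasing. The Sudakov–Fernique inequality thus gives
$$\mathbb E\,\Xi\le\sqrt2\big(\tfrac54s_1w(\varepsilon)+\varepsilon w(s_r/4)\big)\le3s_1w(\varepsilon).$$
Moreover, $\Xi$ is $\frac54s_1\varepsilon$-Lipschitz in $W$. With probability at least $1-d^{-3}$, we therefore have $\Xi\le4s_1(w(\varepsilon)+\varepsilon\sqrt{\log d})$, and so $\sigma\Xi\le s_r^2\varepsilon^2/12$. We work on this event.

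**The noiseless step.** The update commutes with rotations. We may thus assume that the current iterate is $F=F^*+\Delta$, where $\|\Delta\|_F=\operatorname{dist}(F,F^*)\le s_r/4$. Optimality of the rotation implies that $\Delta^\top F^*$ is symmetric. For $E=FF^\top-M^*$, this symmetry gives
$$\|E\|_F\ge\sqrt2s_r\|\Delta\|_F-\|\Delta\|_F^2\ge s_r\|\Delta\|_F .$$
Hence $\langle EF,\Delta\rangle=\frac12\langle E,E+\Delta\Delta^\top\rangle\ge\frac38\|E\|_F^2$. Since $\|EF\|_F\le\frac54s_1\|E\|_F$, we obtain
$$\|\Delta-\alpha EF\|_F^2\le\|\Delta\|_F^2-\tfrac\alpha3\|E\|_F^2\le(1-\beta)^2\|\Delta\|_F^2,\qquad\beta:=\alpha s_r^2/6 .$$

**The projected step.** Let $F^*+\Delta_+$ be the next iterate. The optimality condition for the projection gives
$$\|\Delta_+\|_F^2\le\langle\Delta-\alpha EF,\Delta_+\rangle+\alpha\sigma\langle W,\Delta_+F^\top\rangle .$$
Suppose that $\|\Delta_+\|_F>\varepsilon$. Rescaling $\Delta_+$ into $\mathcal D_\varepsilon$ bounds the last term by $\frac\beta2\varepsilon\|\Delta_+\|_F$. Then $\|\Delta_+\|_F\le(1-\beta)\|\Delta\|_F+\beta\varepsilon/2$, which forces $\|\Delta\|_F>\varepsilon$. In all cases, then, $\|\Delta_+\|_F\le\max\{\varepsilon,(1-\beta/2)\|\Delta\|_F\}$. Induction completes the proof. ∎

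## 6 Proofs of corollaries

### 6.1 Proof of Corollary 1

Let $P$ be the projection onto the span. Take $A_D=P/(\sigma^D\sqrt{D!N_D})$ and $A_j=0$ for $j<D$. Then $D!\sigma^{2D}\|A_D\|_F^2=1$. Every $\theta\in K_t$ satisfies $t^2\le R\max_a|\langle a,\theta\rangle|$, so that
$$\|P\theta^{\otimes D}\|^2\ge\max_a\langle a,\theta\rangle^{2D}\ge(t^4/R^2)^D=\sigma^D\sqrt{D!N_D}.$$
Thus these matrices form a witness. The condition on $\lambda$ makes $t\log d$ a small multiple of $\sqrt\lambda$, and Theorem 1 applies. ∎

### 6.2 Proof of Corollary 2

Let $\mu$ attain $t_1$, and diagonalize $\Sigma=\mathbb E_\mu\theta\theta^\top=\sum_i\lambda_iu_iu_i^\top$. Then $\sum_i\lambda_i=t_1^2$ and $\sum_i\lambda_i^2\le\sigma^2$. By Carathéodory's theorem, $\Sigma$ is a finite convex combination of matrices $\theta\theta^\top$ with $\theta\in K$. Hence a vector $g\sim N(0,\Sigma)$ has $\mathbb E\|g\|_K^2\le T_2^2$.

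Let $\xi=\sum_i\epsilon_i\sqrt{\lambda_i}u_i$, with independent random signs $\epsilon_i$. It has length $t_1$. Conditioning $g$ on the signs of its coordinates in this basis and applying Jensen's inequality gives $\mathbb E\|\xi\|_K^2\le\frac\pi2T_2^2$. Thus $\xi\in2T_2K$ with probability at least $1/2$. For an independent copy $\xi'$, comparison with Gaussian moments gives $\mathbb E\langle\xi,\xi'\rangle^{2j}\le2^jj!\,\sigma^{2j}$.

The law of $\xi/(2T_2)$, conditioned to lie in $K$, therefore has $\Phi_\infty\le4\sum_{j\ge1}8^{-j}<1$. ∎

### 6.3 Proof of Corollary 3

**Upper bound.** Let $t=2t_D$. If $t\ge1$, output $0$. Otherwise, discard the pencils with $2^{-|b|/2}J^{-1/2}<\kappa^2$. By (6), they have $\|L(\theta)\|<\kappa$ on $K_t$, so (3) remains valid. Each remaining pencil $L=L^{b,J}$ satisfies
$$\max\{\operatorname{row}(L),\operatorname{col}(L)\}\le\frac1{J\kappa^2}=\frac{6m^{3/2}\sqrt n}{J}. \tag{11}$$

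Let $Y_1+I$ and $Y_2+I$ be the empirical second-moment matrices of the two halves of the sample. Put $\Sigma=I+M^*\preceq2I$ and $p=CJ\log(nd)$. Integrating (9) shows that the operator norm of a Gaussian series has $L^p$ norm at most $C\sqrt{pv}$, provided that $p\ge\log(n_1+n_2)$.

For independent $x,x'\sim N(0,\Sigma)$, we have $xx^\top-x'x'^\top=yz^\top+zy^\top$, where $y,z=(x\pm x')/\sqrt2$ are again independent $N(0,\Sigma)$ vectors. Symmetrization therefore gives
$$\big(\mathbb E\|Y_1-M^*\|_L^p\big)^{1/p}\le\frac4n\Big(\mathbb E\Big\|\sum_{i\le n/2}L(y_i)\otimes L(z_i)^\top\Big\|^p\Big)^{1/p}.$$

Composing $L$ with $\Sigma^{1/2}$ at most doubles $\operatorname{row}(L)$ and $\operatorname{col}(L)$. Let $V_1$ and $V_2$ be the vertical and horizontal concatenations of the $L(z_i)$. Conditionally on the $z_i$, the last sum is a Gaussian series with
$$v\le2\max\{\operatorname{row}(L)\|V_1\|^2,\ \operatorname{col}(L)\|V_2\|^2\}.$$
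The matrices $V_1$ and $V_2$ are themselves Gaussian series. Their variances are at most $2\operatorname{row}(L)+n\operatorname{col}(L)$ and $2\operatorname{col}(L)+n\operatorname{row}(L)$, respectively. Applying the moment bound twice, and using (2) and (11), we get
$$\big(\mathbb E\|Y_1-M^*\|_L^p\big)^{1/p}\lesssim\frac pn\Big(\frac{m^{3/2}\sqrt n}{J}+\sqrt{\frac nJ}\Big)\lesssim\sigma\sqrt D\log^{5/2}(nd).$$
Markov's inequality and a union bound give the first part of (8), with $\eta=C\sigma\sqrt D\log^{5/2}(nd)$, outside an event of probability $d^{-4}$.

Conditionally on $X$, the matrix $X^\top(Y_2-M^*)X$ is a quadratic polynomial in Gaussian variables. By (7), its mean squared Frobenius norm is at most $Cr^2/n$. Gaussian hypercontractivity bounds its $L^q$ norm by $q-1$ times its $L^2$ norm, for $q\ge2$. Taking $q=C\log d$ gives the second part of (8), outside an event of probability $d^{-4}$. Lemma 4 now yields the claim.

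**Lower bound.** For polynomials of degree at most $2D$ in the samples, the kernel (10) is replaced [2] by
$$\sum_{j=0}^D\binom{n/2+j-1}{j}\langle\theta,\theta'\rangle^{2j}.$$
For $j\le n/2$, the coefficient is at most $n^j/j!$. The proof in Section 5.4 therefore applies unchanged. ∎

### 6.4 Proof of Corollary 4

Let $Y_1=\frac2n\sum_{i\le n/2}y_iW_i$, and define $Y_2$ likewise from the second half. Write $M^*=\|M^*\|_F\bar M$, where $\bar M$ is symmetric with $\|\bar M\|_F=1$, and let $g_i=\langle W_i,\bar M\rangle$. Conditionally on the pairs $(g_i,y_i)$, the matrix $Y_1-M^*$ has the law of
$$\omega W+(\xi-\omega\langle W,\bar M\rangle)\bar M,$$
where
$$\xi=\frac2n\sum_{i\le n/2}y_ig_i-\|M^*\|_F,\qquad\omega=\frac2n\Big(\sum_{i\le n/2}y_i^2\Big)^{1/2}.$$
The same representation holds for $Y_2$. By Bernstein's inequality and the Gaussian tail bound, $\omega\lesssim\sigma$ and the coefficient of $\bar M$ is $O(\sigma\sqrt{\log d})$, outside an event of probability $d^{-6}$.

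Cauchy–Schwarz gives $\|\bar M\|_L\le(\operatorname{row}(L)\operatorname{col}(L))^{1/2}\le1$, and (7) gives $\|X^\top\bar MX\|_F\le20r$. Together with the bounds on $W$ in Section 5.3.3, with larger constants, this proves (8) for $\eta=C\sigma\sqrt{\log d}$. Lemma 4 completes the proof. ∎

## 7 Discussion

For every rotation-invariant convex constraint, one construction estimates a factor of bounded rank within a logarithmic factor of the scale at which low-degree polynomials fail. That scale is governed by the nearly orthogonal systems in the constraint set.

Three questions remain open. First, the lower bound uses only rank-one signals, and we have not determined the right dependence on $r$. Second, it would be useful to know which descriptions of $K$ allow a near-optimal witness to be computed efficiently. Third, the decoding step uses the symmetry of $K$, which excludes the planted densest subgraph constraint of [8]. Low-degree testing and estimation have different thresholds in that problem [19], so a theory for asymmetric sets would need a different critical radius.
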